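# Consistent nonparametric estimation for integrated reflected and Wright–Fisher type diffusions under a fixed fraction of randomly placed outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the integral of a scalar diffusion on an unknown bounded interval. The two ends are either both reflecting, or both inaccessible and of square-root (Wright–Fisher) type. The drift $\mu$ and the derivative of $\sigma^2$ are Lipschitz. The integral is recorded on a grid of bounded step up to a time $T\to\infty$. Each record is selected independently with probability $\varepsilon$ and replaced by an arbitrary value, and the other records carry arbitrary errors of size at most $b$. We prove that the interval and both coefficient functions can be estimated consistently over this class if and only if $\varepsilon<1/2$ and $b=o(\log T)$. If the diffusion itself is recorded at a fixed step, consistent estimation over the class is impossible for every $\varepsilon>0$. The proof rests on an inverse spectral theorem: within this class, the long-run cumulants of the integral determine both coefficient functions.

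**Keywords:** Integrated diffusion process, robust estimation, breakdown point, inverse spectral problem, stochastic geyser problem.

**2020 MSC:** 62G35, 62M05, 34A55, 60F10.

## 1. Introduction

Let $X$ be a scalar diffusion with unknown coefficients $\mu$ and $\sigma\ge0$, and let $Y$ be its integral. In the interior of the state space,

$$\begin{cases} dY_t=X_t\,dt,\qquad Y_0=0,\\ dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t,\end{cases}\tag{1.1}$$

where $B$ is a standard Brownian motion. Only $Y$ is recorded, at the times $0,\Delta,\dots,n\Delta=T$. Examples are the position of a particle with random velocity and the integrated variance of an asset.

Parametric inference for (1.1) is treated in [7, 13], and nonparametric estimators with $\Delta\to0$ are given in [6, 23, 26]. These nonparametric estimators use least squares, so one bad record can ruin them. For this reason Wang and Tang [27] proposed local M-estimators of $\mu$ and $\sigma^2$. Their theorems concern uncontaminated data with $\Delta\to0$. Recent divergence-based methods [9, 22] deal with parametric models observed directly at high frequency. These works leave open the question behind [27]: how much contamination can integrated data bear before $\mu$ and $\sigma$ can no longer be recovered?

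For independent data, Huber's model [18] gives a negative answer. Two laws that are close in total variation can be contaminated into the same law, so a fixed fraction of outliers leaves an error that no estimator removes [5]. Integrated diffusions turn out to behave differently.

We use replacement outliers in the sense of Martin and Yohai [20], together with bounded errors. The records $Z_0,\dots,Z_n$ satisfy

$$|Z_i-Y_{i\Delta}|\le b\qquad\text{for all } i\notin O,\tag{1.2}$$

where $O$ is an unobserved random set of indices. Nothing else is assumed about the values $Z_i$. An adversary who knows $O$ and the whole path of $X$ may choose them. We speak of *$\varepsilon$-contamination* when each index belongs to $O$ with probability $\varepsilon$, independently of the other indices and of $X$.

Suppose that $X$ lives on a bounded interval with two reflecting or two inaccessible square-root ends, and that $\mu$ and $(\sigma^2)'$ are Lipschitz. For this class we prove three results.

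1. Let $T\to\infty$ with $\Delta$ bounded. The interval, $\mu$ and $\sigma^2$ can be estimated consistently under $\varepsilon$-contamination if and only if $\varepsilon<1/2$ and $b=o(\log T)$. The step $\Delta$ may be fixed, and the estimator does not use $\varepsilon$.
2. If $X$ is recorded in place of $Y$ at a fixed step, no estimator is consistent over the class for any $\varepsilon>0$. So it is the integration that makes recovery possible.
3. The single function $\Lambda(\theta)=\lim_{t\to\infty}t^{-1}\log Ee^{\theta Y_t}$, known on any interval, determines the state space and both functions $\mu$ and $\sigma$.

Errors in the level of $Y$ do not accumulate. Once medians have removed the outliers, the error in a long increment is no larger than the error in a short one, so $\Lambda$ survives the contamination. The main task is therefore the third result. Here $-\Lambda(\theta)$ is the lowest eigenvalue of a Sturm–Liouville operator. We show by analytic continuation that two models which share the lowest eigencurve share infinitely many eigencurves. High-energy asymptotics along these curves then identify the coefficients.

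The closest earlier result is Bártfai's solution of Rényi's stochastic geyser problem [1]; see also [10]. It says that a random walk with light-tailed steps, known up to errors $o(\log n)$, determines its step law. There $\Lambda$ is the cumulant generating function of one step, so no inverse spectral problem arises. For finite-state systems, Bruderer et al. [4] recover a characteristic polynomial from long-run cumulants, apart from exceptional cases, and find that the generator need not be unique. Related inverse problems for free energies and ground state energies appear in [24, 17]. The idea of reaching excited levels by continuation in a coupling constant goes back to Bender and Wu [2]; see [11] for the quartic oscillator and [3] for real eigencurves.

Our results describe what is possible in principle. The function $\Lambda$ is estimated only at a logarithmic rate, and we prove no rate for $\mu$ and $\sigma$. The conclusions do not extend to all ergodic diffusions on unbounded intervals.

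Section 2 defines the estimator and states the theorems. Section 3 gives examples and counterexamples. Section 4 contains the proofs.

## 2. Robust Estimator and Asymptotic Results

### 2.1. The estimator

Write $\gamma=(l,r,\mu,\sigma)$ for a model with state space $[l,r]$, and put

$$\Lambda_\gamma(\theta)=\lim_{t\to\infty}\frac1t\log Ee^{\theta Y_t}.$$

Both $\Delta$ and $b$ may depend on $n$. Set

$$\delta_n=\frac{1+b}{\log T},\qquad \kappa_n=\log\frac1{\delta_n},\qquad \theta_n=\kappa_n^{-2}.$$

Under the assumptions below $\delta_n\to0$, and we take $n$ so large that $\kappa_n\ge1$. The estimator is built in three steps.

*Step 1: repair the records.* For $0\le i,w\le n$, let $M(i,w)$ be the lower median of the $Z_j$ with $|j-i|\le w$. Let $I(i,w)$ be the closed interval with centre $M(i,w)$ and radius $\kappa_nw\Delta+b$. Take the least $w$ for which $\bigcap_{w'=w}^nI(i,w')$ is nonempty, and let $\hat Y_i$ be the midpoint of this intersection. This is the interval intersection rule of [16], applied to medians.

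*Step 2: estimate $\Lambda$.* Let $\ell=\lceil\Delta^{-1}\log T\rceil$, $\tau=\ell\Delta$ and $J=\lfloor n/\ell\rfloor$. Apply the block estimator of [8] to the repaired records:

$$\hat\Lambda(\theta)=\frac1\tau\log\Big(\frac1J\sum_{j=1}^J\exp\{\theta(\hat Y_{j\ell}-\hat Y_{(j-1)\ell})\}\Big).\tag{2.1}$$

*Step 3: fit a model.* Put $\|f\|_n=\int_{-1}^1|f(\theta_nu)|\,du$. Fix a dense sequence in each of the compact classes $\Gamma_1\subset\Gamma_2\subset\cdots$ defined below. Take the least $K$ whose sequence has a member $\gamma$ with

$$\|\hat\Lambda-\Lambda_\gamma\|_n<\sqrt{\delta_n},\tag{2.2}$$

and let $\hat\gamma_n$ be the first such member. If there is no such $K$, let $\hat\gamma_n$ be a fixed model.

### 2.2. Assumptions and asymptotic results

Throughout, $a=\sigma^2/2$.

**(A1).** The interval $[l,r]$ is bounded, $l<r$, the functions $\mu$ and $a'$ are Lipschitz on $[l,r]$, and $a>0$ on $(l,r)$. One of the following holds:

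- **(R)** $a(l)>0$, $a(r)>0$, and $X$ is instantaneously reflected at both ends.
- **(S)** $a(l)=a(r)=0$, $\ \mu(l)\ge a'(l)>0$, $\ \mu(r)\le a'(r)<0$, and $X_0\in(l,r)$.

*Remark 2.1.* Case (R) is the usual setting for nonparametric inference at a fixed step [15]. In case (S) the ends are inaccessible, and the conditions of [27] on scale, speed and boundary behaviour hold. Stationarity is not assumed.

**(A2).** $T=n\Delta\to\infty$ and $\sup_n\Delta<\infty$.

**(A3).** The records satisfy (1.2). There are constants $c_0,C_0>0$, not depending on $n$, such that every set $I\subset\{0,\dots,n\}$ of consecutive indices satisfies

$$P\big(|O\cap I|\ge|I|/2\ \big|\ X\big)\le C_0e^{-c_0|I|}\quad\text{a.s.}$$

**(A4).** $b=o(\log T)$.

*Remark 2.2.* By Hoeffding's inequality, $\varepsilon$-contamination with $\varepsilon<1/2$ satisfies (A3) with $C_0=1$ and $c_0=2(1/2-\varepsilon)^2$. Condition (A3) also allows outliers in short patches, but it does not let the adversary choose their positions freely. If the errors are bounded by an unknown constant, one may use $b=\sqrt{\log T}$.

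Let $\Gamma$ be the class of models satisfying (A1). Extend $\mu$ and $\sigma$ to $\mathbb R$ by their boundary values, and put

$$d(\gamma,\tilde\gamma)=|l-\tilde l|+|r-\tilde r|+\|\mu-\tilde\mu\|_\infty+\|\sigma^2-\tilde\sigma^2\|_\infty.$$

Let $\Gamma_K$ consist of the models in $\Gamma$ such that:

- $[l,r]\subset[-K,K]$ and $r-l\ge1/K$;
- $\mu$, $a$ and $a'$ are bounded by $K$ and are $K$-Lipschitz on $[l,r]$;
- $a\ge1/K$ in case (R), and $a(x)\ge(x-l)(r-x)/K$ in case (S).

Each $\Gamma_K$ is compact by the Arzelà–Ascoli theorem, and $\Gamma=\bigcup_K\Gamma_K$.

**Theorem 2.3.** *Under (A1)–(A4), $d(\hat\gamma_n,\gamma)\to0$ in probability. For fixed $K,c_0,C_0$, the convergence is uniform over $\gamma\in\Gamma_K$, over initial laws, and over all records satisfying (A3).*

**Theorem 2.4.** *If $\gamma,\tilde\gamma\in\Gamma$ and $\Lambda_\gamma=\Lambda_{\tilde\gamma}$ on a nonempty open interval, then $\gamma=\tilde\gamma$.*

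Call a sequence of estimators *$(\varepsilon,b)$-consistent* if it converges to $\gamma$ in probability, in the metric $d$, for every $\gamma\in\Gamma$ and every sequence of $\varepsilon$-contaminated records satisfying (1.2).

**Theorem 2.5.** *Assume (A2) and fix $\varepsilon\in[0,1]$.*

*(i) An $(\varepsilon,b)$-consistent sequence exists if and only if $\varepsilon<1/2$ and $b=o(\log T)$.*

*(ii) Let $\Delta$ be fixed, and replace $Y_{i\Delta}$ by $X_{i\Delta}$ in (1.2). If $\varepsilon>0$, no $(\varepsilon,0)$-consistent sequence exists.*

*The negative statements hold even if $X$ is known to be stationary.*

## 3. Examples

**Example 3.1.** The Jacobi diffusion $dX_t=k(\bar x-X_t)dt+\sigma_0\sqrt{X_t(1-X_t)}\,dB_t$ satisfies (S) when $k>0$ and $2k\min(\bar x,1-\bar x)\ge\sigma_0^2>0$. Suppose that its integral is recorded once per unit time and rounded to the nearest integer. Suppose also that each record is independently handed to an adversary with probability $0.49$. Theorem 2.3 recovers both coefficient functions, without knowledge of their form or of the state space.

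The next two examples show that some restriction such as (A1) is needed.

**Example 3.2.** Let $f$ be smooth with $f'>0$. Suppose that $f(s)=s$ outside a compact set and that $0<\sup_s|f(s)-s|\le\eta$. Let $(S_t)_{t\in\mathbb R}$ be the stationary solution of $dS_t=-f(S_t)dt+dB_t$. Then $X=f(S)$ is an ergodic diffusion on $\mathbb R$ with $\sigma=f'\circ f^{-1}\not\equiv1$, and $Y_t=B_t-S_t+S_0$.

The Ornstein–Uhlenbeck process $S^0_t=\int_{-\infty}^te^{u-t}dB_u$ has integral $Y^0_t=B_t-S^0_t+S^0_0$. Moreover,

$$S_t-S_t^0=-\int_{-\infty}^te^{u-t}\big(f(S_u)-S_u\big)\,du.$$

Hence $|Y_t-Y_t^0|\le2\eta$ for all $t$. The two models have the same $\Lambda$, and errors of size $2\eta$ make them indistinguishable.

**Example 3.3.** Let $dX_t=(1-X_t)dt+\sqrt{2X_t}\,dB_t$ on $(0,\infty)$. The sum of two independent copies of $X$ is a diffusion with $\sigma^2(x)=2x$. The process $2X_{2t}$ is a diffusion with $\sigma^2(x)=8x$. For both, the function $\Lambda$ is twice that of $X$. So one square-root end does not suffice in Theorem 2.4.

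## 4. Lemmas and Proofs

Let $p=\exp\int\mu/a$ and $m=p/a$, normalized so that $\int_l^rm=1$. The generator of $X$ is

$$Lu=au''+\mu u'=m^{-1}(pu')'.$$

Let $H$ be the self-adjoint realization of $-L$ in $L^2(m\,dx)$ with $pu'=0$ at both ends. In case (S), put

$$\alpha_l=\frac{\mu(l)}{a'(l)}-1\ge0,\qquad \alpha_r=\frac{\mu(r)}{a'(r)}-1\ge0.$$

Then $\mu/a-(\alpha_l+1)/(x-l)+(\alpha_r+1)/(r-x)$ is bounded. Hence $m$ is $(x-l)^{\alpha_l}(r-x)^{\alpha_r}$ times a continuous function that is bounded above and away from zero, uniformly on $\Gamma_K$. In this case $\int1/p$ diverges at both ends, so the constant function is the principal solution of $Lu=0$ and $H$ is the Friedrichs extension [28].

In both cases we write

$$g=\frac{2\mu-a'}{4\sqrt a}.$$

If $\int_{l+\eta}^{r-\eta}f=C\eta^{-1/2}+C'+o(1)$ as $\eta\downarrow0$, we write $C'=\mathrm{f.p.}\int_l^rf$.

**Lemma 4.1.** *Let $\rho$ be a positive affine function on $[l,r]$, and put*

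$$A=\int_l^r\sqrt{\rho/a}\,dx,\qquad \beta=g\rho^{-1/2}+\tfrac14\rho'a^{1/2}\rho^{-3/2}.$$

*The problem $Hu=\nu\rho u$ has discrete spectrum $\nu_0\le\nu_1\le\cdots$, and*

$$\nu_k=\frac{\pi^2(k+\omega)^2}{A^2}+\frac QA+o(1).\tag{4.1}$$

*In case (R), $\omega=0$ and $Q=\beta(l)-\beta(r)+\int_l^r\beta^2\sqrt{\rho/a}\,dx$. In case (S), $\omega=(\alpha_l+\alpha_r+1)/2$ and $Q=\mathrm{f.p.}\int_l^r\beta^2\sqrt{\rho/a}\,dx$.*

*Proof.* Let $s=\int_l^x\sqrt{\rho/a}\in[0,A]$. Then $\rho^{-1}Lu=u_{ss}+2\beta u_s$. The map $u\mapsto v=(p\,ds/dx)^{1/2}u$ is unitary from $L^2(\rho m\,dx)$ to $L^2(ds)$. It turns the equation into

$$-v_{ss}+qv=\nu v,\qquad q=\beta_s+\beta^2.$$

In case (R), $q$ is bounded and the boundary conditions are $v_s=\beta v$. For a bounded real potential with conditions $v_s(0)=h_0v(0)$ and $v_s(A)=h_1v(A)$, the classical expansion [12, Theorem 1.1.3] is

$$\nu_k=\frac{\pi^2k^2}{A^2}+\frac1A\Big(2h_0-2h_1+\int_0^Aq\,ds\Big)+o(1).$$

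Taking $h_0=\beta(l)$ and $h_1=\beta(r)$ gives (4.1).

In case (S), put $y=x-l$. Near $l$, the functions $a/y$, $y^{1/2}\beta$ and $y^{-1/2}s$ are Lipschitz in $y$. Thus $s\beta$ is Lipschitz in $y$, and its value at $y=0$ is $\alpha_l+\frac12$. Since $y=O(s^2)$ and $dy/ds=O(s)$,

$$\beta=\frac{\alpha_l+1/2}{s}+O(s),\qquad q=\frac{\alpha_l^2-1/4}{s^2}+O(1).$$

The other end is symmetric. Therefore $q-q_0$ is bounded, where

$$q_0=\frac{\pi^2}{4A^2}\left(\frac{\alpha_l^2-1/4}{\sin^2(\pi s/2A)}+\frac{\alpha_r^2-1/4}{\cos^2(\pi s/2A)}\right).$$

The Friedrichs operator with potential $q_0$ has eigenvalues $\pi^2(k+\omega)^2/A^2$. Its normalized eigenfunctions $v_k$ are weighted Jacobi polynomials [25, (4.24.2)]. By Darboux's formula [25, Theorem 8.21.8],

$$v_k(s)=\sqrt{2/A}\,\cos\big((k+\omega)\pi s/A+\text{const}\big)+o(1)$$

uniformly on compact subsets of $(0,A)$. Since $\int v_k^2=1$, no mass escapes to the ends. So $\int fv_k^2\to A^{-1}\int f$ for every bounded $f$. The spectral gaps tend to infinity, so first-order perturbation theory gives (4.1) with $Q=\int_0^A(q-q_0)\,ds$.

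Finally, near $l$ both $\beta$ and a suitable primitive of $q_0$ have the form $C/s+o(1)=C'y^{-1/2}+o(1)$. The same two functions have the corresponding form near $r$. Thus $\beta_s$ and $q_0$ contribute nothing to the finite part, and only $\beta^2$ remains. □

For $z<l$, write $A(z)$, $Q(z)$ and $\nu_k(z)$ for these quantities when $\rho=x-z$. Then

$$\beta^2\sqrt{\rho/a}=g^2a^{-1/2}\rho^{-1/2}+\tfrac12g\rho^{-3/2}+\tfrac1{16}a^{1/2}\rho^{-5/2}.\tag{4.2}$$

**Lemma 4.2.** *As $h=l-z\downarrow0$,*

$$h^{3/2}Q(z)\to\tfrac7{24}\sqrt{a(l)}\ \text{ in case (R)},\qquad hQ(z)\to\tfrac16(1-3\alpha_l^2)\sqrt{a'(l)}\ \text{ in case (S)}.$$

*Proof.* In case (R), $\beta(l)$ contributes $\frac14\sqrt{a(l)}$ and the last term of (4.2) contributes $\frac1{24}\sqrt{a(l)}$. The other terms of $Q$ are $O(h^{-1/2})$.

In case (S), put $\zeta=\alpha_l+\frac12$ and $y=x-l$. On the left half of the interval,

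$$a^{1/2}=\sqrt{a'(l)}\,y^{1/2}(1+O(y)),\qquad g=\tfrac\zeta2\sqrt{a'(l)}\,y^{-1/2}(1+O(y)).$$

The $O(y)$ terms contribute $O(\log(1/h))$ to $Q$. The right half contributes $O(1)$, and so does extending the leading terms to $y=\infty$. Now

$$\mathrm{f.p.}\!\int_0^\infty\!\frac{y^{-3/2}\,dy}{(y+h)^{1/2}}=-\frac2h,\qquad\int_0^\infty\!\frac{y^{-1/2}\,dy}{(y+h)^{3/2}}=\frac2h,\qquad\int_0^\infty\!\frac{y^{1/2}\,dy}{(y+h)^{5/2}}=\frac2{3h}.$$

Hence $hQ(z)/\sqrt{a'(l)}\to-\zeta^2/2+\zeta/2+1/24=(1-3\alpha_l^2)/6$. □

Let $H(\theta)=H-\theta x$ for $\theta\in\mathbb C$. The relation between $\Lambda$ and its lowest eigenvalue is classical; see for example [14]. We need a uniform version.

**Lemma 4.3.** *(i) There is an entire function $D(\theta,\lambda)$ that vanishes exactly when $\lambda$ is an eigenvalue of $H(\theta)$. For real $\theta$ the eigenvalues $\lambda_0(\theta)<\lambda_1(\theta)<\cdots$ are simple and real analytic, and $\Lambda_\gamma=-\lambda_0$. For each $k$,*

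$$\lim_{\theta\to+\infty}\frac{\lambda_k(\theta)}\theta=-r,\qquad\lim_{\theta\to-\infty}\frac{\lambda_k(\theta)}\theta=-l.\tag{4.3}$$

*(ii) For each $K$ there is $\theta^*_K>0$ with the following properties. For $\gamma\in\Gamma_K$, the function $\Lambda_\gamma$ extends holomorphically to the disc $|\theta|<\theta^*_K$ and is bounded there by $1$. The map $\gamma\mapsto\Lambda_\gamma$ is continuous on $\Gamma_K$ for locally uniform convergence on this disc. For real $|\theta|<\theta^*_K$ and $t,\tau\ge0$,*

$$\tfrac14\le E\big[e^{\theta(Y_{t+\tau}-Y_t)-\tau\Lambda_\gamma(\theta)}\,\big|\,X_u,\ u\le t\big]\le4.\tag{4.4}$$

*Proof.* (i) Let $\gamma\in\Gamma_K$, and let $x_*$ be the midpoint of $[l,r]$. In both cases $\int_l^xm\le C_Kp(x)$ for $x\le x_*$. Consider the equation

$$u(x)=1-\int_l^x\frac1{p(y)}\int_l^y(\lambda+\theta t)u(t)m(t)\,dt\,dy.$$

The $j$th term of its Picard series is at most $\{C_K(|\lambda|+K|\theta|)(x-l)\}^j/j!$ in modulus. The sum $u_l$ is therefore entire in $(\theta,\lambda)$. It solves $-Lu-\theta xu=\lambda u$ on $(l,x_*]$, and $pu_l'\to0$ at $l$.

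A second solution near $l$ is $u=u_l\int(pu_l^2)^{-1}$. It has $pu'\to1$, because $(\int_l^xm)(\int_x^{x_*}1/p)\to0$. So every eigenfunction is a multiple of $u_l$ on the left half. Define $u_r$ symmetrically, and take

$$D=p\,(u_lu_r'-u_l'u_r)\big|_{x=x_*}.$$

For real $\theta$ the spectrum is discrete by Lemma 4.1 and simple by the above. The eigenvalues are thus real analytic [19, Chapter VII]. The ground state $\phi$ is continuous and positive on $[l,r]$. By Itô's formula, $e^{\theta Y_t+\lambda_0(\theta)t}\phi(X_t)$ is a local martingale. It is bounded on bounded time intervals, so it is a martingale. Hence $\Lambda_\gamma=-\lambda_0$.

For $\theta>0$ we have $\lambda_k(\theta)\ge-\theta r$. The min–max principle with $k+1$ test functions supported in $(r-\eta,r)$ gives $\lambda_k(\theta)\le C_{k,\eta}-\theta(r-\eta)$. This proves the first limit in (4.3), and the second is symmetric.

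(ii) On the unit bidisc, $D$ is bounded by a constant depending only on $K$. Also $D(0,0)=0$ and $\partial_\lambda D(0,0)=\int m=1$. By Cauchy's estimates and Rouché's theorem, there are $\eta,\theta_K^*\in(0,1)$, depending only on $K$, such that for $|\theta|<\theta_K^*$ the function $D(\theta,\cdot)$ has exactly one zero in $|\lambda|<\eta$ and none on $|\lambda|=\eta$. This zero is holomorphic in $\theta$. Since $|\lambda_0(\theta)|\le K|\theta|$, it equals $\lambda_0(\theta)$ for real $\theta$, after decreasing $\theta_K^*$.

Suppose that models converge in $\Gamma_K$, and map their state spaces affinely onto $[0,1]$. Then $p$ and $m$ converge boundedly at interior points. By dominated convergence the Picard terms converge, and hence so do $D$ and its small zero.

Finally, $u_l$ and $u_r$ are $1+O(|\theta|+|\lambda|)$ uniformly on $\Gamma_K$. So for small $\theta_K^*$, the normalization $\phi(x_*)=1$ gives $1/2\le\phi\le2$. The martingale property then gives (4.4). □

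The next lemma carries information from the lowest eigencurve to arbitrarily high ones.

**Lemma 4.4.** *Let $F$ be an entire function on $\mathbb C^2$. The set*

$$N=\{k:\ F(\theta,\lambda_k(\theta))=0\text{ for all real }\theta\}$$

*is empty or infinite.*

*Proof.* Suppose that $N$ is finite and nonempty. Put $\Sigma(\theta)=\sum_{k\in N}\lambda_k(\theta)$ and $M=\max(|l|,|r|)$. We first show that $\Sigma$ extends to an entire function with

$$|\operatorname{Im}\Sigma(\theta)|\le|N|\,M\,|\operatorname{Im}\theta|.\tag{4.5}$$

Fix $R>0$. By Lemma 4.1 with $\rho=1$, there is $j\ge\max N$ with $\lambda_{j+1}(0)-\lambda_j(0)>2MR$. The circle $|\lambda|=(\lambda_j(0)+\lambda_{j+1}(0))/2$ is at distance more than $MR$ from the spectrum of $H$. It therefore lies in the resolvent set of $H(\theta)$ for $|\theta|<R$.

The associated Riesz projection is holomorphic in $\theta$ and has rank $j+1$. The characteristic polynomial of $H(\theta)$ on its range is monic of degree $j+1$, with coefficients holomorphic in $|\theta|<R$ [19, Section VII.1.3]. For real $\theta$ its roots are $\lambda_0(\theta),\dots,\lambda_j(\theta)$, which are distinct. So its discriminant vanishes only on a discrete set of nonreal points.

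Let $\Omega$ be the disc with these points removed; it is connected. Near each point of $\Omega$ the roots are $j+1$ distinct holomorphic functions. Call such a germ $\lambda(\cdot)$ *marked* if $F(\theta,\lambda(\theta))\equiv0$. By the identity theorem, the number of marked germs is locally constant on $\Omega$, and their sum is a single-valued holomorphic function.

At real points the marked germs are the $\lambda_k$ with $k\in N$. Hence there are $|N|$ marked germs everywhere on $\Omega$, and their sum extends $\Sigma$. The sum is bounded, so it extends across the removed points.

If $H(\theta)u=\lambda u$ and $\|u\|=1$, then $\operatorname{Im}\lambda=-\langle xu,u\rangle\operatorname{Im}\theta$. This gives (4.5) on the disc. As $R$ was arbitrary, $\Sigma$ is entire and (4.5) holds everywhere.

An entire function whose imaginary part grows at most linearly is affine. By (4.3), the slope of $\Sigma$ equals both $-|N|r$ and $-|N|l$. This contradicts $l<r$. □

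**Lemma 4.5.** *In case (S), as $t\to\infty$,*

$$\frac{\lambda_0(-t)-tl}{\sqrt t}\to(\alpha_l+1)\sqrt{a'(l)},\qquad\frac{\lambda_0(t)+tr}{\sqrt t}\to(\alpha_r+1)\sqrt{|a'(r)|}.$$

*Proof.* By symmetry it is enough to prove the first limit. Put $y=x-l$ and $\eta=a'(l)^{-1/2}$. The number $E_t=\lambda_0(-t)-tl$ is the lowest eigenvalue of $H+ty$. Every function that is smooth on $[l,r]$ belongs to the domain of $H$.

The Rayleigh quotient of $f=e^{-\eta\sqrt t\,y}$ gives

$$E_t\le t\,\frac{\int(a\eta^2+y)f^2m}{\int f^2m}\sim\frac{(\alpha_l+1)\sqrt t}{\eta},$$

because $a\eta^2\sim y$ and $m\sim Cy^{\alpha_l}$ at $l$.

For the lower bound, let $0<\eta'<\eta$. Take a smooth $G$ such that $0\le G'\le\eta'$, $G'=\eta'$ near $l$, and $G'$ is supported so close to $l$ that $y-aG'^2\ge c'y$ for some $c'>0$. Pairing $(H+ty)e^{-\sqrt tG}$ with the positive ground state gives

$$E_t\ge\min_{[l,r]}\big\{t(y-aG'^2)+\sqrt t\,LG\big\}.$$

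The function $LG$ is continuous and $LG(l)=\eta'\mu(l)$. Hence $\liminf E_t/\sqrt t\ge\eta'\mu(l)$. Let $\eta'\uparrow\eta$, and note that $\eta\mu(l)=(\alpha_l+1)/\eta$. □

The last two lemmas deal with the records. Let $\mathcal G=\{|O|<(n+1)/2\}$. By (A3), $P(\mathcal G^c)\le C_0e^{-c_0n}$.

**Lemma 4.6.** *Assume (A3), $\gamma\in\Gamma_K$ and $\kappa_n\ge K$. There are random variables $U_i\ge0$ with $E[e^{c_0U_i/2}\mid X]\le C_1$, where $C_1$ depends only on $c_0,C_0$, such that on $\mathcal G$*

$$|\hat Y_i-Y_{i\Delta}|\le2(\kappa_n\Delta U_i+b),\qquad0\le i\le n.$$

*Proof.* Call $w\in\{0,\dots,n\}$ bad if at least half of the indices within distance $w$ of $i$ belong to $O$. Let $U_i$ be one more than the largest bad $w$, or $0$ if no $w$ is bad. Each window has at least $w+1$ indices, so

$$P(U_i>w\mid X)\le\sum_{w'\ge w}C_0e^{-c_0(w'+1)}.$$

This gives the moment bound.

On $\mathcal G$ we have $U_i\le n$. For $U_i\le w\le n$, more than half of the window lies outside $O$. The median then lies between two records with indices outside $O$. Since $|X|\le K$, it is within $Kw\Delta+b$ of $Y_{i\Delta}$.

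Thus $Y_{i\Delta}\in I(i,w)$ for all $w\ge U_i$. By construction $\hat Y_i$ also belongs to $I(i,U_i)$, whose length is $2(\kappa_n\Delta U_i+b)$. □

**Lemma 4.7.** *Assume (A2)–(A4). For large $n$, uniformly over $\gamma\in\Gamma_K$, initial laws and records,*

$$E\big[1_{\mathcal G}\|\hat\Lambda-\Lambda_\gamma\|_n\big]\le C\delta_n.$$

*Proof.* Take $n$ so large that $\kappa_n\ge K$, $\theta_n<\theta_K^*$ and $2\Delta/\kappa_n\le c_0/4$. Fix a real $\theta$ with $|\theta|\le\theta_n$. Let $V_j=Y_{j\tau}-Y_{(j-1)\tau}$, and let $\bar\Lambda$ be (2.1) computed from these true increments.

We have $\tau(\bar\Lambda-\Lambda_\gamma)(\theta)=\log\Pi$, where

$$\Pi=\frac1J\sum_{j=1}^Je^{\theta V_j-\tau\Lambda_\gamma(\theta)}.$$

Each summand lies between $e^{-2K\theta_n\tau}$ and $e^{2K\theta_n\tau}$. By (4.4), its conditional mean given the past lies in $[1/4,4]$. Chebyshev's inequality for martingale differences gives

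$$P(\Pi\notin[1/8,5])\le64\,e^{4K\theta_n\tau}/J=T^{-1+o(1)}.$$

Since $|\bar\Lambda-\Lambda_\gamma|\le2K$ always, it follows that $E|\bar\Lambda(\theta)-\Lambda_\gamma(\theta)|\le C/\tau$.

Next put $w_j=e^{\theta V_j}/\sum_ke^{\theta V_k}$. These weights depend only on $X$. We have

$$\tau(\hat\Lambda-\bar\Lambda)(\theta)=\log\sum_jw_je^{\xi_j},\qquad \xi_j=\theta(\hat Y_{j\ell}-\hat Y_{(j-1)\ell}-V_j).$$

By Lemma 4.6, on $\mathcal G$,

$$|\xi_j|\le\xi_j^*:=\tfrac{c_0}4(U_{j\ell}+U_{(j-1)\ell})+4b.$$

Because $\sum w_je^{-\xi_j^*}\ge(\sum w_je^{\xi_j^*})^{-1}$, we get $\tau|\hat\Lambda-\bar\Lambda|\le\log\sum w_je^{\xi_j^*}$ on $\mathcal G$. The Cauchy–Schwarz inequality gives $E[e^{\xi_j^*}\mid X]\le C_1e^{4b}$. By Jensen's inequality,

$$E\big[1_{\mathcal G}|\hat\Lambda(\theta)-\bar\Lambda(\theta)|\ \big|\ X\big]\le\frac{4b+\log C_1}\tau.$$

Add the two bounds, use $\tau\ge\log T$, and integrate over $\theta$. □

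**The proof of Theorem 2.4.** A tilde marks the objects belonging to $\tilde\gamma$. We shall use the following fact.

(∗) If a finite signed measure $\varpi$ on $[l,r]$ satisfies $\int(x-z)^{e}\,\varpi(dx)=0$ for all $z<l$, where $e=1/2$ or $e=-1/2$, then $\varpi=0$.

Indeed, the binomial expansion at $z=-\infty$ shows that all moments of $\varpi$ vanish.

*Step 1: infinitely many common eigenvalues.* By analyticity, $\lambda_0=\tilde\lambda_0$ on $\mathbb R$. By (4.3), the two state spaces agree. Apply Lemma 4.4 with $F=\tilde D$. The set $N$ contains $0$, so it is infinite.

For $k\in N$, the sets $\{\theta:\lambda_k(\theta)=\tilde\lambda_j(\theta)\}$, $j\ge0$, cover $\mathbb R$. One of them is uncountable, so $\lambda_k\equiv\tilde\lambda_{k'}$ for some $k'$. The map $k\mapsto k'$ is injective, so $k'\to\infty$ with $k$.

Fix $z<l$. The eigenvalue of index $k$ of $H-\nu(x-z)$ is $\lambda_k(\nu)+\nu z$. As a function of $\nu$ it decreases with slope at most $-(l-z)$, so it has exactly one zero. These zeros increase with $k$ and exhaust the eigenvalues of $Hu=\nu(x-z)u$. The zero is therefore $\nu_k(z)$. The same holds for $\tilde\gamma$, so

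$$\nu_k(z)=\tilde\nu_{k'}(z)\qquad(k\in N,\ z<l),\tag{4.6}$$

where $k'$ does not depend on $z$.

*Step 2: the diffusion function up to a factor.* By (4.1) and (4.6), $k'/k\to\tilde A(z)/A(z)$ along $N$. Hence this ratio is a constant $c>0$. By (∗), $\tilde a^{-1/2}=ca^{-1/2}$, that is,

$$\tilde a=a/c^2.$$

In particular, the two models are both of type (R) or both of type (S).

*Step 3: the factor is one.* Using (4.1) and (4.6) again, we get along $N$

$$\pi^2\Big((k+\omega)^2-\frac{(k'+\tilde\omega)^2}{c^2}\Big)\longrightarrow A(z)\Big(\frac{\tilde Q(z)}c-Q(z)\Big).\tag{4.7}$$

So the right side does not depend on $z$. Since $A(z)$ is bounded away from zero, $\tilde Q(z)/c-Q(z)$ stays bounded as $z\uparrow l$.

In case (R), Lemma 4.2 gives $(c^{-2}-1)\sqrt{a(l)}=0$, so $c=1$.

In case (S), Lemmas 4.2 and 4.5 give respectively

$$1-3\tilde\alpha_l^2=c^2(1-3\alpha_l^2),\qquad 1+\tilde\alpha_l=c(1+\alpha_l).$$

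The function $(1-3\alpha^2)/(1+\alpha)^2$ has derivative $-(2+6\alpha)/(1+\alpha)^3<0$ for $\alpha\ge0$. Hence $\tilde\alpha_l=\alpha_l$ and $c=1$. The second limit in Lemma 4.5 then gives $\tilde\alpha_r=\alpha_r$.

In both cases $\tilde a=a$ and $\tilde\omega=\omega$. The left side of (4.7) is now $\pi^2(k-k')(k+k'+2\omega)$. It can converge only if $k'=k$ for all large $k\in N$. Therefore $\tilde Q\equiv Q$.

*Step 4: the drift.* Put $f=g-\tilde g=(\mu-\tilde\mu)/(2\sqrt a)$. In case (S), $\mu=\tilde\mu$ at both ends. At distance $y$ from an end we then have $f=O(y^{1/2})$, while $f'$ and $(g+\tilde g)f/\sqrt a$ are $O(y^{-1/2})$. Thus in both cases Lemma 4.1 and (4.2) give, with $\rho=x-z$ and ordinary integrals,

$$0=Q(z)-\tilde Q(z)=-\big[f\rho^{-1/2}\big]_l^r+\int_l^r\Big(\frac{(g+\tilde g)f}{\sqrt a}\rho^{-1/2}+\frac12f\rho^{-3/2}\Big)dx.$$

Integrating the last term by parts yields

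$$0=-2\big[f\rho^{-1/2}\big]_l^r+\int_l^r\Big(f'+\frac{g+\tilde g}{\sqrt a}f\Big)\rho^{-1/2}dx\qquad(z<l).$$

By (∗), $f(l)=f(r)=0$ and $f'+(g+\tilde g)f/\sqrt a=0$ almost everywhere. Since

$$\frac{g+\tilde g}{\sqrt a}=\frac12\Big(\log\frac{p\tilde p}a\Big)',$$

the function $f\,(p\tilde p/a)^{1/2}$ is constant. It tends to $0$ at $l$. Hence $f=0$ and $\mu=\tilde\mu$. □

**The proof of Theorem 2.3.** Fix $K$ and $\eta>0$. We first show that for all large $n$,

$$\gamma,\tilde\gamma\in\Gamma_K,\quad\|\Lambda_\gamma-\Lambda_{\tilde\gamma}\|_n\le2\sqrt{\delta_n}\quad\Longrightarrow\quad d(\gamma,\tilde\gamma)<\eta.\tag{4.8}$$

Otherwise, by compactness, there are counterexamples $\gamma_n,\tilde\gamma_n$ along a subsequence that converge to distinct models $\gamma,\tilde\gamma\in\Gamma_K$. By Lemma 4.3(ii), the functions $f_n=\Lambda_{\gamma_n}-\Lambda_{\tilde\gamma_n}$ are holomorphic and uniformly bounded on a fixed disc. They converge there to $f=\Lambda_\gamma-\Lambda_{\tilde\gamma}$.

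Let $P_j$ be the Legendre polynomial of degree $j$. It is orthogonal to all lower powers, so

$$\int_{-1}^1f_n(\theta_nu)P_j(u)\,du=k_jf_n^{(j)}(0)\,\theta_n^j+O(\theta_n^{j+1})$$

with a constant $k_j\ne0$. The left side has modulus at most $2\sqrt{\delta_n}=2e^{-\kappa_n/2}=o(\theta_n^j)$. Hence $f^{(j)}(0)=0$ for every $j$, and $f$ vanishes near $0$. This contradicts Theorem 2.4 and proves (4.8).

Now let the true model be $\gamma\in\Gamma_K$. By Lemma 4.7 and Markov's inequality, $\gamma$ satisfies (2.2) outside an event of probability at most $C\sqrt{\delta_n}+C_0e^{-c_0n}$. When it does, so does a member of the dense sequence in $\Gamma_K$, by continuity. Then $\hat\gamma_n\in\Gamma_K$ and $\|\Lambda_{\hat\gamma_n}-\Lambda_\gamma\|_n\le2\sqrt{\delta_n}$. By (4.8), $d(\hat\gamma_n,\gamma)<\eta$. All these bounds have the stated uniformity. □

**The proof of Theorem 2.5.** Sufficiency in (i) follows from Theorem 2.3 and Remark 2.2.

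For each negative statement we construct admissible records for two distinct stationary models that coincide with probability at least $1/2$, for infinitely many $n$. No estimator can then be consistent under both models.

*(i) The case $\varepsilon\ge1/2$.* Take independent processes $Y$ and $\tilde Y$ from two distinct models. For each $i$, toss a fair coin to decide whether $Z_i=Y_{i\Delta}$ or $Z_i=\tilde Y_{i\Delta}$. These records are a $1/2$-contamination of either process. For $\varepsilon>1/2$, add indices to $O$ independently, leaving the records unchanged.

*The case $b\ne o(\log T)$.* There is $c_1>0$ with $b\ge c_1\log T$ for infinitely many $n$. We use the following theorem of Merlevède and Rio [21]. Let $(\xi_k)$ be a stationary, aperiodic, geometrically ergodic Harris chain on a countably generated space, satisfying a one-step minorization condition. Let $f$ be bounded and centred. Then on a suitable probability space there are a standard Brownian motion $W$ and a constant $v$ such that $\sum_{j\le k}f(\xi_j)=vW_k+O(\log k)$ almost surely.

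Let $X$ be stationary reflected Brownian motion on $[-1,1]$, and put $\xi_k=(X_k,Y_k-Y_{k-1})$. The transition law depends only on $X_k$, whose transition density is bounded below. So the chain is uniformly ergodic.

For the minorization, write

$$B_t=B_t^\perp+h_1(t)B_1+h_2(t)\int_0^1B_u\,du,\qquad 0\le t\le1,$$

where $h_1,h_2$ are deterministic and continuous, and $B^\perp$ is independent of $(B_1,\int_0^1B)$. The centred continuous Gaussian process $B^\perp$ is uniformly small with positive probability. If it is small, and the starting point $x$, $B_1$ and $\int_0^1B$ are small too, then no reflection occurs and $\xi_1=(x+B_1,\,x+\int_0^1B)$. So for small $|x|$ the transition law dominates a fixed multiple of Lebesgue measure near the origin.

Thus $Y_t=vW_t+O(\log t)$ almost surely. The passage to real $t$ uses that $Y$ is Lipschitz and that the oscillation of $W$ on $[k,k+1]$ is $O(\sqrt{\log k})$.

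The process $\tilde X_t=2X_{4t}$ is reflected Brownian motion on $[-2,2]$ with $\sigma=4$. Its integral is $\frac12Y_{4t}$, and $\frac12W_{4t}$ is a standard Brownian motion. So this model has the same approximation with the same $v$. Realize the two models conditionally independently given a common Brownian motion. Then

$$\sup_{t\le T}|Y_t-\tilde Y_t|\le\Xi\log T\qquad(T\ge2)$$

for an almost surely finite $\Xi$.

Choose $\eta>0$ with $P(\eta\,\Xi\le c_1)\ge1/2$. The processes $\eta X$ and $\eta\tilde X$ define distinct models in $\Gamma$. For the second, record $\eta\tilde Y_{i\Delta}$. For the first, record $\eta\tilde Y_{i\Delta}$ if $\eta\,\Xi\le c_1$, and $\eta Y_{i\Delta}$ otherwise. Whenever $b\ge c_1\log T$, both sets of records satisfy (1.2) for any $O$, and they coincide with probability at least $1/2$.

*(ii)* The transition density over time $\Delta$ of reflected Brownian motion on $[0,1]$ tends uniformly to $1$ as $\sigma\to\infty$. So for large distinct constants $\sigma_0,\sigma_1$, the corresponding densities satisfy

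$$\pi_1(x',y)\ge(1-\varepsilon)\,\pi_0(x,y)\qquad\text{for all }x,x',y.$$

Let $X$ be stationary with coefficient $\sigma_0$. Put $Z_0=X_0$, and $Z_i=X_{i\Delta}$ for $i\notin O$. For $i\in O$ with $i\ge1$, draw $Z_i$ from the probability density

$$\varepsilon^{-1}\big\{\pi_1(Z_{i-1},\cdot)-(1-\varepsilon)\,\pi_0(X_{(i-1)\Delta},\cdot)\big\}.$$

Given the past, $Z_i$ has density $\pi_1(Z_{i-1},\cdot)$, and $Z_0$ is uniform. Thus $Z$ has the law of an uncontaminated stationary sample with coefficient $\sigma_1$, and it is admissible for both models. □
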